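# Consistent Multi-Class Classification with Rejection beyond Calibrated Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification with rejection (CwR) lets a classifier pay a cost $c$ instead of predicting. Cao et al. build a CwR surrogate from a $(K+1)$-class base loss and show that it is consistent for all $c\in[0,1]$ exactly when the base loss is calibrated. This leaves open what happens at a given cost, and it excludes the most common multi-class hinge losses. We sharpen the theorem on both points. First, for symmetric losses that are monotone in the scores, we give a necessary and sufficient condition for consistency at each fixed cost. Next, for symmetric losses that are monotone or convex, we classify the sets of nontrivial costs on which consistency can fail. It follows that a set of such costs can replace $[0,1]$ in the original theorem if and only if it is dense. Finally, we remove the calibration requirement. With arbitrarily small Gaussian noise and a quadratic penalty on the scores, a symmetric monotone base loss gives a consistent surrogate if and only if it depends on the label. For the Crammer–Singer and one-versus-all hinge losses, noise alone gives a regret bound that is uniform in $K$ and $c$.

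## 1 Introduction

When a wrong prediction is expensive, it is often better to withhold it. CwR models this choice by the zero-one-$c$ loss, which charges $1$ for an error and $c$ for a rejection [7]. Since this loss is hard to optimize, one minimizes a surrogate and asks for *consistency*.

Early guarantees concerned particular families of surrogates. Yuan and Wegkamp [21] characterized the consistent convex margin losses in the binary case. Ramaswamy et al. [16] treated thresholded multi-class hinge losses for $c\le1/2$. Ni et al. [14] used class-probability estimates, and Charoenphakdee et al. [6] used ensembles of binary losses. Extending the cross entropy surrogate of Mozannar and Sontag [13], Cao et al. [5] allowed any $(K+1)$-class base loss $\Phi$:
$$L_c^\Phi(u,y)=\Phi(u,y)+(1-c)\Phi(u,K+1).\tag{1}$$
Their main theorem states that (1) is consistent for every $c\in[0,1]$ if and only if $\Phi$ is classification-calibrated.

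Mao et al. [11] made the sufficiency quantitative: a concave $\mathcal H$-consistency bound $\Gamma$ for $\Phi$ yields the bound $(2-c)\Gamma(\cdot/(2-c))$ for (1). Wang and Scott [19, 20] enlarged the families of losses known to be calibrated, and Cao et al. [4] designed smooth losses with linear regret bounds. These results do not say when an uncalibrated loss works in (1), or how a general uncalibrated loss can be made to work.

Our contributions are as follows.

- We characterize consistency at a single cost through the Bayes risk of $\Phi$ (Theorem 1).
- We determine exactly which sets of nontrivial costs are failure sets of (1) (Theorem 2). This gives the weakest assumption on such costs under which calibration is necessary (Corollary 2).
- We give a perturbed formulation whose necessary and sufficient condition is only that $\Phi$ depends on the label (Theorem 3), with explicit regret bounds for hinge losses (Theorem 4).

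## 2 Preliminaries

This section fixes notation and the classes of losses we study.

### 2.1 Classification with Rejection

Let $K\ge2$ and $N=K+1$, and let action $N$ denote rejection. Write $\Delta$ for the probability simplex in $\mathbb R^N$. Given the class posterior $\eta$ of an instance, put $w=(\eta,1-c)$. Action $j$ has conditional risk $1-w_j$, so its conditional regret is $\max_kw_k-w_j$.

The vector $w/(2-c)$ is the augmented posterior of [5]. It ranges over the slice
$$\Delta_c=\{p\in\Delta:p_N=t(c)\},\qquad t(c)=\frac{1-c}{2-c}.$$
The *nontrivial costs* are $I=(0,1-1/K)$. Outside $I$, either always rejecting or never rejecting is optimal. The map $t$ is a decreasing homeomorphism from $I$ onto $J=(1/N,1/2)$.

### 2.2 Calibrated Surrogate Losses

A base loss is a map $\Phi:\mathbb R^N\to\mathbb R_+^N$ with coordinates $\Phi_y(u)=\Phi(u,y)$. Let $A_j=\{u:u_j=\max_ku_k\}$, and define
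$$H(p)=\inf_u\langle p,\Phi(u)\rangle,\qquad H_j(p)=\inf_{u\in A_j}\langle p,\Phi(u)\rangle .$$

**Definition 1.** (Calibration [18, 22]) A point $p\in\Delta$ is *bad* if $H_j(p)=H(p)$ for some $j$ with $p_j<\max_kp_k$. The loss $\Phi$ is *calibrated* if it has no bad point.

**Definition 2.** (Regular losses) The loss $\Phi$ is *symmetric* if $\Phi(\pi u)=\pi\Phi(u)$ for every coordinate permutation $\pi$. It is *monotone* if $u_i>u_j$ implies $\Phi_i(u)\le\Phi_j(u)$. It is *regular* if it is continuous, symmetric, and either monotone or convex.

Cross entropy, generalized cross entropy, mean absolute error, the focal loss and the Crammer–Singer hinge are regular and monotone. So are the pairwise and one-versus-all losses built from a continuous non-increasing margin loss.

### 2.3 Consistency in Classification with Rejection

As in the method of [5], a model $g:\mathcal X\to\mathbb R^N$ takes the action with the largest score. Ties are broken by any measurable rule. Let $\mathcal E_c(g)$ and $\mathcal E_L(g)$ be the excess zero-one-$c$ risk and the excess $L$-risk, relative to all measurable predictors.

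**Definition 3.** (Consistency) A surrogate $L$ is *consistent at cost $c$* if, for every distribution, $\mathcal E_L(g_n)\to0$ implies $\mathcal E_c(g_n)\to0$.

The next lemma is the standard passage from pointwise to global guarantees [18, 22]. Appendix A includes a proof.

**Lemma 1.** For continuous $\Phi$, the surrogate $L_c^\Phi$ is consistent if and only if $\Delta_c$ contains no bad point.

## 3 Consistency at a Fixed Rejection Cost

In this section, we show that consistency at one cost depends only on the Bayes risk $H$. The proofs are in Appendix B.

For non-uniform $p\in\Delta$, take all entries of the largest value and one entry of the next-largest value. Let $\bar p$ be obtained by replacing these entries by their mean.

**Theorem 1.** Let $\Phi$ be continuous, symmetric and monotone. A non-uniform $p$ is bad if and only if $H(\bar p)=H(p)$. Hence, for each $c\in[0,1]$,
$$L_c^\Phi\text{ is consistent}\iff H(\bar p)>H(p)\ \text{ for all non-uniform }p\in\Delta_c .$$

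The idea of comparing $H$ at a point and at an averaged point comes from the study of calibration functions [1, 15, 22]. For one-versus-all losses the criterion is one-dimensional.

**Corollary 1.** Let $\Phi_y(u)=\phi(u_y)+\sum_{k\ne y}\phi(-u_k)$, with $\phi\ge0$ continuous and non-increasing. Put $h(s)=\inf_v\{s\phi(v)+(1-s)\phi(-v)\}$. For $c\in I$ and $t=t(c)$, the surrogate $L_c^\Phi$ is consistent if and only if $h$ is affine on no nondegenerate interval that meets
$$\{t\}\cup\{s:t<s<(1-t)/2\}.$$

For $c\le1/2$ the second set is empty, so only the behavior of $h$ near one point matters.

## 4 The Costs at Which Consistency Fails

We now let the cost vary and study the failure set
$$F(\Phi)=\{c\in I:L_c^\Phi\text{ is not consistent}\}.$$

### 4.1 Classification of Failure Sets

**Theorem 2.** Let $K\ge2$.

1. A regular loss $\Phi$ is calibrated if and only if $F(\Phi)=\emptyset$.
2. A set $F\subset I$ equals $F(\Phi)$ for some regular $\Phi$ if and only if both of the following hold.
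   - **(F1)** $F$ is a countable union of closed sets.
   - **(F2)** For each $c\in F$, either $c$ lies in a nondegenerate interval contained in $F$, or $F$ has an interior point $c'$ with $\frac{2-2c}{3-2c}<c'<c$.

Every such $F$ is realized by a symmetric loss that is convex, monotone and Lipschitz.

The proof is in Appendix C, and we sketch it here. Symmetry spreads a bad point along the segment that exchanges two of its coordinates. These two coordinates sweep out intervals of failing costs. A third, smaller coordinate stays fixed and can give an isolated failure, which requires $c>1/2$. For the converse, we design a Bayes risk that is flat on exactly the prescribed segments, and recover a loss from it by the conjugate construction of [3, 8].

### 4.2 Necessary and Sufficient Sets of Costs

By (F2), a nonempty failure set has an interior point. Conversely, every open subset of $I$ satisfies (F1) and (F2). Together with part 1, this gives the following sharp form of the theorem of [5].

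**Corollary 2.** Let $\mathcal C\subset I$. The equivalence
$$L_c^\Phi\text{ is consistent for all }c\in\mathcal C\iff\Phi\text{ is calibrated}$$
holds for every regular $\Phi$ if and only if $\mathcal C$ is dense in $I$.

Thus the rational costs in $I$ suffice, while no finite subset of $I$ does. For each $c_0\in I$, some convex base loss is consistent at $c_0$ and at no other cost in $I$.

The necessity proof in [5] permutes coordinates and so uses symmetry. This assumption cannot be omitted.

**Example 1.** Let $v=10e_1$ and
$$\Phi_y(u)=\min\{\|u-e_y\|^2,\ \|u-v\|^2+\|e_N-e_y\|^2\}.$$
The quantity $\langle p,\Phi(u)\rangle-(1-\|p\|^2)$ equals $\|u-p\|^2$ when $\|u\|\le3$. It equals $\|u-v\|^2+\|p-e_N\|^2$ when $\|u-v\|\le3$, and it is at least $3$ elsewhere. Hence $e_N$ is the only bad point, and it lies in no $\Delta_c$. So $L_c^\Phi$ is consistent for all $c\in[0,1]$, although $\Phi$ is not calibrated.

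## 5 Consistent Surrogates without Calibrated Losses

Some standard losses fail at every nontrivial cost. Consider the Crammer–Singer hinge $\Phi_y(u)=\max_k([\![k\ne y]\!]+u_k-u_y)$. If the top score leads by $d\ge0$, its class has loss at least $1-d$ and every other class has loss at least $1+d$. So $u=0$ is optimal whenever $\max_kp_k\le1/2$, and $F(\Phi)=I$. In this section, we repair such failures by an arbitrarily small change to (1).

### 5.1 Formulation of Surrogates

Throughout this section, $\Phi$ is Borel measurable and $\Phi_y(u)\le Be^{B\|u\|}$ for some $B$. It need not be continuous or convex.

**Definition 4.** (Perturbed surrogate) For $\sigma>0$, $\lambda\ge0$ and a standard Gaussian vector $\xi\in\mathbb R^N$, let
$$L^\Phi_{c,\sigma,\lambda}(u,y)=\mathbb E_\xi\,L_c^\Phi(u+\sigma\xi,y)+\lambda\|u\|^2.\tag{2}$$

This surrogate is convex whenever $\Phi$ is, and one draw of $\xi$ estimates it without bias. Prediction uses the argmax of the noiseless scores.

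Gaussian perturbation has been used for the probit loss [12], for differentiable optimizers [2] and for top-$k$ hinge losses [9]. It is also known that smoothing can restore calibration within the pairwise and one-versus-all families [10, 22]. The next theorem assumes no such functional form.

### 5.2 Necessary and Sufficient Condition for Consistency

Call $\Phi$ *informative* unless $\Phi_1=\dots=\Phi_N$ almost everywhere.

**Theorem 3.** Let $\Phi$ be symmetric and monotone, and let $\sigma,\lambda>0$. For any single $c\in[0,1]$ and $L=L^\Phi_{c,\sigma,\lambda}$, the following are equivalent.

1. $L$ is consistent at cost $c$.
2. $\Phi$ is informative.
3. There is $C<\infty$ such that $\mathcal E_c(g)\le C\sqrt{\mathcal E_L(g)}$ for all distributions and all $g$.

The constant $C$ can be chosen independently of $c$, and the bound also holds for instance-dependent costs.

The proof is in Appendix D. At a tie between two scores, noise removes any kink in the symmetric part of the risk. A reflection argument shows that the antisymmetric part has a strictly positive slope there, so the tie is resolved in favor of the better action.

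A monotone loss that is not symmetric can first be replaced by the average of $\pi^{-1}\Phi(\pi u)$ over all permutations $\pi$. This average is symmetric and monotone. It is informative whenever $\Phi$ is, because the differences being averaged all have the same sign.

Neither term of (2) can be dropped in general. Without noise, $u=0$ remains optimal for the Crammer–Singer hinge. Without the penalty, $\Phi_y(u)=e^{-u_y}$ has infimal risk $0$ in every cone $A_j$.

### 5.3 Regret Transfer Bounds for Hinge Losses

Under quantitative monotonicity, the penalty is unnecessary and the constant is explicit.

**Theorem 4.** Let $\Phi$ be symmetric, and let $\kappa,\rho>0$. Suppose that $\Phi_j(u)-\Phi_i(u)\ge\kappa(u_i-u_j)$ whenever $u_i\ge u_j$, and that every map $\theta\mapsto\Phi_y(u+\theta(e_i-e_j))$ is $\rho$-Lipschitz. Then, for $c\in[0,1]$, $\sigma>0$ and $L=L^\Phi_{c,\sigma,0}$,
$$\mathcal E_c(g)\le\frac2\kappa\sqrt{\frac{(2-c)\rho}{\sigma}\,\mathcal E_L(g)} .$$
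For the Crammer–Singer and one-versus-all hinge losses this gives, for all $K$ and $c$,
$$\mathcal E_c(g)\le4\sqrt{\mathcal E_L(g)/\sigma}.$$
For the Weston–Watkins hinge loss one can take $\kappa=1$ and $\rho=K+1$.

**Proposition 1.** Let $\Phi$ be continuous and $L_c^\Phi$ inconsistent. There is $\epsilon_0>0$ such that any surrogate $L$ with $\sup|L-L_c^\Phi|\le\delta$ and a distribution-free bound $\mathcal E_c\le C\sqrt{\mathcal E_L}$ has $C\ge\epsilon_0/\sqrt{2\delta}$.

Both proofs are in Appendix E. For Lipschitz $\Phi$ and fixed $K$, we have $\sup|L^\Phi_{c,\sigma,0}-L_c^\Phi|=O(\sigma)$. So no repair that stays equally close to an inconsistent surrogate can improve the factor $\sigma^{-1/2}$.

## 6 Conclusion

We characterized the consistency of the augmented-class surrogate at each fixed cost and classified its failure sets. Calibration of the base loss is forced exactly by dense sets of nontrivial costs. After an arbitrarily small perturbation, every informative, symmetric and monotone base loss gives a consistent surrogate at every cost.

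## References

[1] P. Bartlett, M. Jordan, and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.

[2] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach. Learning with differentiable perturbed optimizers. In *NeurIPS*, 2020.

[3] M. Blondel, A. Martins, and V. Niculae. Learning with Fenchel–Young losses. *JMLR*, 2020.

[4] Y. Cao, H. Bao, L. Feng, and B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. arXiv:2505.09432, 2025.

[5] Y. Cao, T. Cai, L. Feng, L. Gu, J. Gu, B. An, G. Niu, and M. Sugiyama. Generalizing consistent multi-class classification with rejection to be compatible with arbitrary losses. In *NeurIPS*, 2022. We refer to Theorem 4 of the submitted version.

[6] N. Charoenphakdee, Z. Cui, Y. Zhang, and M. Sugiyama. Classification with rejection based on cost-sensitive classification. In *ICML*, 2021.

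[7] C. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.

[8] J. Duchi, K. Khosravi, and F. Ruan. Multiclass classification, information, divergence and surrogate risk. *Ann. Statist.*, 2018.

[9] C. Garcin, M. Servajean, A. Joly, and J. Salmon. Stochastic smoothing of the top-K calibrated hinge loss for deep imbalanced classification. In *ICML*, 2022.

[10] M. Lapin, M. Hein, and B. Schiele. Analysis and optimization of loss functions for multiclass, top-k, and multilabel classification. *IEEE TPAMI*, 2018.

[11] A. Mao, M. Mohri, and Y. Zhong. Theoretically grounded loss functions and algorithms for score-based multi-class abstention. In *AISTATS*, 2024.

[12] D. McAllester and J. Keshet. Generalization bounds and consistency for latent structural probit and ramp loss. In *NeurIPS*, 2011.

[13] H. Mozannar and D. Sontag. Consistent estimators for learning to defer to an expert. In *ICML*, 2020.

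[14] C. Ni, N. Charoenphakdee, J. Honda, and M. Sugiyama. On the calibration of multiclass classification with rejection. In *NeurIPS*, 2019.

[15] B. Ávila Pires and C. Szepesvári. Multiclass classification calibration functions. arXiv:1609.06385, 2016.

[16] H. Ramaswamy, A. Tewari, and S. Agarwal. Consistent algorithms for multiclass classification with an abstain option. *Electron. J. Stat.*, 2018.

[17] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[18] A. Tewari and P. Bartlett. On the consistency of multiclass classification methods. *JMLR*, 2007.

[19] Y. Wang and C. Scott. On classification-calibration of Gamma-Phi losses. In *COLT*, 2023.

[20] Y. Wang and C. Scott. Unified binary and multiclass margin-based classification. *JMLR*, 2024.

[21] M. Yuan and M. Wegkamp. Classification methods with reject option based on convex risk minimization. *JMLR*, 2010.

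[22] T. Zhang. Statistical analysis of some multi-category large margin classification methods. *JMLR*, 2004.

## A Proof of Lemma 1

For a continuous surrogate, the optimal risk is the expectation of the pointwise infimum. Indeed, one can choose at each instance the first $\varepsilon$-optimal score from a countable dense set. We use this fact again in Appendix D.

As infima of linear functions, $H$ and $H_j$ are concave and upper semicontinuous. A finite concave function on a polytope is also lower semicontinuous [17, Theorem 10.2]. So they are continuous on $\Delta$.

Suppose $\Delta_c$ has no bad point, and fix $\varepsilon>0$. By compactness, there is $\delta>0$ such that $H_j(p)-H(p)\ge\delta$ whenever $p\in\Delta_c$ and $\max_kp_k-p_j\ge\varepsilon$. Thus, for $p\in\Delta_c$ and $u\in A_j$,
$$\max_kp_k-p_j\le\varepsilon+\big(\langle p,\Phi(u)\rangle-H(p)\big)/\delta .$$
Multiplying by $2-c$ and integrating gives $\mathcal E_c\le2\varepsilon+\mathcal E_{L_c^\Phi}/\delta$. Consistency follows.

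Conversely, let $p\in\Delta_c$ be bad, with index $j$. By continuity, there is a minimizing sequence for $p$ in the interior of $A_j$. Take a distribution on one instance with augmented posterior $p$. Along this sequence the surrogate regret tends to $0$, while the target regret is a positive constant. ∎

## B Proof of Theorem 1 and Corollary 1

For symmetric $\Phi$, both $H$ and the set of bad points are permutation invariant, and $u_i=u_j$ implies $\Phi_i(u)=\Phi_j(u)$. Let $\tau_{ij}$ exchange coordinates $i$ and $j$. Call $i$ *maximal* for $p$ if $p_i=\max_kp_k$.

*Proof of Theorem 1.* Let $S$ be the set of averaged indices. The point $\bar p$ is the mean of $\pi p$ over the permutations $\pi$ of $S$, so $H(\bar p)\ge H(p)$. By symmetry, $H(\bar p)$ does not depend on which next-largest entry is chosen.

Let $p$ be bad, with a minimizing sequence $u^n\in A_j$ for a non-maximal $j$. If $p_k>p_j$, monotonicity and the usual exchange identity [19, 22] give
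$$0\le(p_k-p_j)\big(\Phi_k(u^n)-\Phi_j(u^n)\big)=\langle p,\Phi(u^n)-\Phi(\tau_{jk}u^n)\rangle\le\langle p,\Phi(u^n)\rangle-H(p)\to0.\tag{3}$$
If $p_j$ is the next-largest value, choose $S$ to contain $j$. In all cases, $\Phi_k(u^n)-\Phi_j(u^n)\to0$ for every $k\in S$. Hence $\langle\bar p-p,\Phi(u^n)\rangle\to0$, and $H(\bar p)\le H(p)$.

Conversely, suppose $H(\bar p)=H(p)$. Take a minimizing sequence $u^n$ for $\bar p$ inside a single cone $A_l$. The numbers $\langle\pi p,\Phi(u^n)\rangle-H(p)$ are nonnegative, and their mean over $\pi$ tends to $0$. Thus $H_l(\pi p)=H(\pi p)$ for every permutation $\pi$ of $S$. For some such $\pi$, the index $l$ is not maximal for $\pi p$. So $\pi p$ is bad, and so is $p$. Lemma 1 gives the last assertion. ∎

*Proof of Corollary 1.* Here $H(p)=\sum_kh(p_k)$ with $h$ concave. By Theorem 1, $p$ is bad exactly when $h$ is affine on $[b,a]$, where $a>b$ are the two largest distinct values of $p$.

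If such a $p$ has $p_N=t$, then either $t\in\{a,b\}$ or $t<b$. In the latter case $a+b+t\le1$, so $b<(1-t)/2$.

For the converse, suppose first that $h$ is affine on a nondegenerate interval containing $t$. Choose $s\in J\setminus\{t\}$ in that interval and take $p=(s,r,\dots,r,t)$. Suppose instead that the interval meets $(t,(1-t)/2)$. Then $t<1/3$, so $N\ge4$. Choose $b<a$ in the intersection and take $p=(a,b,r,\dots,r,t)$. In both cases normalization gives $0<r<1/N$, so $p$ is a bad point of $\Delta_c$. ∎

## C Proof of Theorem 2

By Lemma 1 and symmetry, $T=t(F(\Phi))$ is the set of numbers in $J$ that occur as a coordinate of a bad point. Since $t\big(\frac{2-2c}{3-2c}\big)=\frac{1-t(c)}2$, condition (F2) becomes:

**(T2)** Each $t\in T$ lies in a nondegenerate interval contained in $T$, or $T$ has an interior point $s$ with $t<s<(1-t)/2$.

### C.1 Propagation of Bad Points

**Lemma 2.** Let $\Phi$ be regular and let $p$ be bad. At least one of the following holds.

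- **(a)** $H_i(p)>H(p)$ for some maximal $i$. In this case $(1-\varepsilon)p+\varepsilon e_i$ is bad for all small $\varepsilon>0$.
- **(b)** For some maximal $i$ and non-maximal $j$, the function $H$ is constant on the segment $[p,\tau_{ij}p]$, and all its points other than the midpoint are bad.

If $\Phi$ is monotone, then (b) holds.

*Proof.* The second sentence of (a) follows from continuity: at those points $i$ is the only maximal index, and $H_i>H=\min_kH_k$.

For (b), it suffices to find a maximal $i$, a non-maximal $j$, and a minimizing sequence $u^n\in A_j$ with $\Phi_i(u^n)-\Phi_j(u^n)\to0$. Indeed, for $q$ on the segment we then have
$$\langle q,\Phi(u^n)\rangle\to H(p)\le H(q),$$
where the inequality uses concavity and symmetry. So $H_j(q)=H(q)=H(p)$, and also $H_i(q)=H_j(\tau_{ij}q)=H(q)$. If $q_i\ne q_j$, one of $i,j$ is non-maximal for $q$, so $q$ is bad.

For monotone $\Phi$, (3) supplies the sequence. Now let $\Phi$ be convex, and suppose (a) fails. Let $X$ and $Y$ be the unions of the cones $A_k$ over maximal and non-maximal $k$, respectively. There are minimizing sequences $v^n\in X$ and $\tilde v^n\in Y$. The closed sets $X$ and $Y$ cover $\mathbb R^N$, so each segment $[v^n,\tilde v^n]$ contains a point $u^n\in X\cap Y$. By convexity, $u^n$ is minimizing. A subsequence lies in one set $A_i\cap A_j$ with $i$ maximal and $j$ non-maximal, and there $\Phi_i=\Phi_j$. ∎

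In case (b), we obtain
$$T\supset\big(J\cap[p_j,p_i]\big)\setminus\{(p_i+p_j)/2\}.\tag{4}$$

### C.2 Proof of Part 1

A calibrated loss has $T=\emptyset$. Suppose that $\Phi$ is not calibrated. If some bad point satisfies (b), then $p_i>1/N$ and $p_j<1/2$, so (4) gives $T\ne\emptyset$.

Otherwise every bad point satisfies (a). Take one, with index $i$, and let
$$U=\{q\in\Delta:q_i>q_k\text{ for all }k\ne i\}.$$
By (a), $U$ contains a bad point. The bad points of $U$ are those with $\min_{k\ne i}H_k=H$, which is a closed condition. In the present case they are also exactly those with $H_i>H$, which is an open condition. Since $U$ is connected, all its points are bad, and $T=J$. ∎

### C.3 Necessity of (F1) and (F2)

The bad set is the union over $j$ and $n$ of the compact sets
$$\{p:H_j(p)=H(p),\ \max_kp_k-p_j\ge1/n\}.$$
Projecting to a coordinate and intersecting with $J$ gives a countable union of compact sets. This proves (F1).

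Let $t\in T$ lie in no nondegenerate interval contained in $T$, and take a bad $p$ with $p_N=t$. Case (a) is impossible, because the last coordinate of $(1-\varepsilon)p+\varepsilon e_i$ would sweep out such an interval. So (4) holds.

If $t\in[p_j,p_i]$, then (4) and $t\in T$ again give such an interval. Since $t\le p_i$, we must have $t<p_j$. Then $p_i+p_j+t\le1$, so $p_j<(1-t)/2$. By (4), the numbers slightly above $p_j$ are interior points of $T$. This proves (T2). ∎

### C.4 Sufficiency of (F1) and (F2)

Let $T\subset J$ be a countable union of closed sets that satisfies (T2). We add disjointly supported bumps to $\|p\|^2$.

**Building blocks.** Write $p=z+\theta e$, with $e=(e_1-e_2)/\sqrt2$ and $z_1=z_2$. On $\Delta$ we have $\theta^2\le1/2$. For $m\in\Delta$ with $m_1=m_2$, and $R>0$, define on $\Delta$
$$\alpha_{m,R}(p)=R^2-\|p-m\|^2,\qquad\beta_{m,R}(p)=\alpha_{m,R}(p)+\frac{\|z-m\|^2}{2-\theta^2}.$$

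The function $\|p\|^2+\alpha_{m,R}$ is affine and constant in direction $e$.

The function $\|p\|^2+\beta_{m,R}$ is convex. Indeed, $(v,a)\mapsto\|v\|^2/a$ is jointly convex and non-increasing in $a>0$, and $2-\theta^2$ is concave. In direction $e$, this function is constant if $z=m$ and strictly convex otherwise. Moreover,
$$\beta_{m,R}(p)\le R^2-\theta^2-\tfrac13\|z-m\|^2,\quad\text{with equality if }z=m.\tag{5}$$

**Bumps for intervals.** Let $T_0$ be the union of the nondegenerate intervals contained in $T$. It has countably many components, so it is a countable union of compact intervals $[s-h,s+h]$, $h>0$, with disjoint interiors. To each interval attach the bump $\alpha_{m,R}$ with
$$m=(s,s,r,\dots,r),\qquad r=\frac{1-2s}{N-2}\in(0,1/N),\qquad R=h\sqrt{N/K}.$$
Consider the closed ball of radius $R$ about $m$ in the hyperplane $\sum_kp_k=1$. After subdividing each interval finitely many times, we may assume that throughout this ball
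$$p_1,p_2>1/N,\qquad0<p_k<1/N\quad(k\ge3).$$

On the ball, $p_1$ and $p_2$ lie in $[s-h,s+h]$. Each value in this interval equals $p_1$ at some point of the ball with $p_1\ne p_2$. To see this, use $m+\varepsilon(1,-1/K,\dots,-1/K)$ with $0<|\varepsilon|\le h$, and use $m+\varepsilon(e_2-e_3)$ with small $\varepsilon>0$ for the value $s$.

Different balls are disjoint, since $N/K<2$ gives
$$\|m-m'\|\ge\sqrt2\,|s-s'|\ge\sqrt2\,(h+h')>R+R'.$$

**Bumps for the remaining points.** Let $V$ be the open set of $t\in J$ for which $T$ has an interior point $s$ with $t<s<(1-t)/2$. By (T2), $T=T_0\cup(T\cap V)$. If $T\cap V$ is empty, skip this step.

Otherwise $N\ge4$, and $T\cap V$ is the union of nonempty compact sets $E_1\subset E_2\subset\cdots$. Put $t_n=\max E_n$ and
$$O_n=\operatorname{int}T\cap\big(t_n,(1-t_n)/2\big).$$
These sets are nonempty, open and decreasing. Fix $s^*\in\bigcap_n\overline{O_n}$. Choose inductively nondegenerate compact intervals $J_n\subset O_n\setminus\{s^*\}$, each lying closer to $s^*$ than all earlier ones. They are pairwise disjoint.

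Let $s_n$ be the midpoint of $J_n$. For $t\in E_n$, put
$$m_n(t)=(s_n,s_n,t,r,\dots,r),\qquad r=\frac{1-2s_n-t}{N-3}\in(0,1/N).$$
Define the bump $b_n=\max_{t\in E_n}\beta_{m_n(t),R_n}$. By (5) and compactness, we can choose $R_n\in(0,1/N)$ so small that $b_n(p)\ge0$ implies
$$p_1,p_2\in J_n,\qquad1/N<p_3<\min(p_1,p_2),\qquad p_k<1/N\quad(k\ge4).$$

**The loss.** Let $\mathcal B$ be the set of all these bumps and their compositions with coordinate permutations. The sets $\{b\ge0\}$, $b\in\mathcal B$, are pairwise disjoint. Indeed, at a point of such a set, the number of coordinates above $1/N$ identifies the type of bump. The positions of the two largest coordinates, and of the third for the second type, identify the permutation up to symmetries of the bump. Disjointness of the balls, or of the $J_n$, then identifies the bump.

Define
$$\Omega(p)=\|p\|^2+\max\Big\{0,\sup_{b\in\mathcal B}b(p)\Big\},\qquad\Phi_y(u)=1-u_y+\sup_{q\in\Delta}\big\{\langle q,u\rangle-\Omega(q)\big\}.$$
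The function $\Omega$ is the pointwise supremum of $\|p\|^2$ and the chosen functions $\|p\|^2+\alpha$ and $\|p\|^2+\beta$, with their permutations. This supremum is attained, by disjointness and the compactness of each $E_n$. So $\Omega$ is finite, convex, lower semicontinuous and permutation invariant. Also $\Omega(e_y)=1$.

It follows that $\Phi$ is nonnegative, symmetric, convex, monotone and Lipschitz. Since a closed convex function equals its biconjugate [17, Theorem 12.2], we have $H=1-\Omega$.

**Its bad points.** We claim that, up to permutation, the bad points are exactly:

- the points of the balls with $p_1\ne p_2$;
- the points $m_n(t)+\theta e$ with $t\in E_n$ and $0<|\theta|\le R_n$.

For each listed point, $\bar p=z$ and $\Omega(z)=\Omega(p)$. For the second type, this uses $b_n(m_n(t)+\theta e)=R_n^2-\theta^2$, which follows from (5). By Theorem 1, these points are bad.

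Conversely, let $p$ be bad. By Lemma 2(b), $\Omega$ is constant on a nondegenerate segment $[p,\tau_{ij}p]$ with $i$ maximal. Let $Q\le\Omega$ be one of the convex functions above that equals $\Omega$ at the midpoint. A convex function that attains its maximum over a segment at the midpoint is constant there. So $Q=\Omega$ is constant on the segment, which excludes $Q=\|\cdot\|^2$.

After permuting coordinates, $Q$ is $\|\cdot\|^2+\alpha_{m,R}$ or $\|\cdot\|^2+\beta_{m_n(t),R_n}$, and the added term is nonnegative on the segment. There only indices $1$ and $2$ can be maximal. Since $i$ is maximal at one end and $j$ at the other, $\{i,j\}=\{1,2\}$.

In the first case, $p$ lies in the ball and $p_1\ne p_2$. In the second, constancy in direction $e$ forces $z=m_n(t)$, and then $0<|\theta|\le R_n$. This proves the claim.

The coordinates in $J$ of the first type of point form exactly $T_0$. Those of the second type include all of $\bigcup_nE_n$, and otherwise lie in $\bigcup_nJ_n\subset T$. Hence $t(F(\Phi))=T$. ∎

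## D Proof of Theorem 3

Put $\Psi(u)=\mathbb E\,\Phi(u+\sigma\xi)$. It is symmetric, and the growth condition makes it finite and smooth. Statement 3 clearly implies statement 1.

If $\Phi$ is not informative, all $\Psi_y$ coincide, so $L$ is a permutation-invariant function of $u$ alone. It has a minimizing sequence in the interior of $A_2$. When the label is always $1$, this sequence has target regret $1$. So statement 1 implies statement 2.

Now let $\Phi$ be informative. Fix $w=(\eta,1-c)$, and let
$$G(u)=\langle w,\Psi(u)\rangle+\lambda\|u\|^2$$
be the conditional surrogate risk. Suppose $u\in A_j$, the index $i$ is maximal for $w$, and $\epsilon=w_i-w_j\in(0,1]$. We show that
$$\epsilon^2\le C^2\big(G(u)-\inf G\big),\tag{6}$$
with $C$ depending only on $\Phi,\sigma,\lambda$. Integration and Jensen's inequality then give statement 3, also for instance-dependent costs.

**Decomposition.** Let $e=(e_i-e_j)/\sqrt2$, and write $u=v-se$ with $v_i=v_j$ and $s\ge0$. Put $D(\theta)=(\Psi_j-\Psi_i)(v+\theta e)$. Then
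$$G(v+\theta e)=P(\theta)-\tfrac\epsilon2D(\theta),$$
where $P(\theta)$ is $G(v+\theta e)$ with both $w_i$ and $w_j$ replaced by their mean. By symmetry, $P$ is even and $D$ is odd.

**Reflection.** Let $\zeta$ be the projection of $\xi$ onto $e^\perp$, and let $\gamma$ be the $\mathcal N(0,\sigma^2)$ density. The function
$$d(r)=\mathbb E\,(\Phi_j-\Phi_i)(v+\sigma\zeta+re)$$
is odd by symmetry, and nonnegative for $r>0$ by monotonicity. For $\theta\ge0$,
$$D(\theta)=\int_0^\infty d(r)\big[\gamma(r-\theta)-\gamma(r+\theta)\big]\,dr=2e^{-\theta^2/(2\sigma^2)}\int_0^\infty d(r)\gamma(r)\sinh\Big(\frac{r\theta}{\sigma^2}\Big)\,dr.\tag{7}$$
Since $\sinh x\ge x$ for $x\ge0$,
$$D(\theta)\ge\theta\,e^{-\theta^2/(2\sigma^2)}D'(0),\qquad D'(0)=\frac2{\sigma^2}\int_0^\infty r\,d(r)\gamma(r)\,dr.\tag{8}$$
Informativeness, symmetry and monotonicity give $\Phi_j>\Phi_i$ on a subset of $\{u:u_i>u_j\}$ of positive measure. Gaussian densities are positive, so $D'(0)>0$ for every $v$. Also $D'(0)$ is continuous in $v$, because $\Psi$ is smooth.

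**Localization.** If $G(u)-\inf G\ge1$, then (6) holds for any $C\ge1$. Otherwise,
$$\lambda\|u\|^2\le G(0)+1\le2\Psi_1(0)+1.$$
So $\|v\|,s\le M$ for some $M=M(\Phi,\sigma,\lambda)$. By (8), smoothness and compactness, there are constants $\Lambda\ge a>0$, independent of $w,i,j$, such that
$$D(\theta)\ge a\theta,\qquad P''(\theta)\le\Lambda\tag{9}$$
whenever $\|v\|\le M$ and $0\le\theta\le M+1$. Since $P'(0)=0$, we have $P'(\theta)\le\Lambda\theta$ on this range.

**Comparison.** Put $h=\epsilon a/(2\Lambda)\le1$. Then
$$\begin{aligned}G(u)-G\big(v+(s+h)e\big)&=P(s)-P(s+h)+\tfrac\epsilon2\big(D(s)+D(s+h)\big)\\&\ge\tfrac12(2s+h)(\epsilon a-\Lambda h)\ \ge\ \frac{a^2\epsilon^2}{8\Lambda}.\end{aligned}\tag{10}$$
This proves (6) with $C^2=\max\{1,8\Lambda/a^2\}$. ∎

## E Proof of Theorem 4 and Proposition 1

*Proof of Theorem 4.* Use the notation of Appendix D with $\lambda=0$. We verify (9) for all $v$ and all $\theta\ge0$, so no localization is needed.

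The first hypothesis gives $d(r)\ge\sqrt2\kappa r$ for $r\ge0$. The kernel $\gamma(r-\theta)-\gamma(r+\theta)$ in (7) is nonnegative, and its integral against $r$ over $(0,\infty)$ equals $\theta$. So we may take $a=\sqrt2\kappa$.

Each restriction $f$ of $\Phi_y$ to a line in direction $e$ is $(\rho/\sqrt2)$-Lipschitz. Hence
$$|(f*\gamma)''|\le\frac\rho{\sqrt2}\,\|\gamma'\|_1=\frac{\rho}{\sqrt\pi\,\sigma}\le\frac\rho\sigma .$$
The weights in $P$ sum to $2-c$. Averaging over $\zeta$, we may therefore take $\Lambda=(2-c)\rho/\sigma$. Now (10) gives
$$\epsilon^2\le\frac{4(2-c)\rho}{\kappa^2\sigma}\big(G(u)-\inf G\big),$$
and Jensen's inequality gives the bound.

It remains to check the three hinge losses. Let $\delta=u_i-u_j\ge0$.

- **Crammer–Singer.** We have $\max_k([\![k\ne j]\!]+u_k)\ge\max_k([\![k\ne i]\!]+u_k)$, so $\Phi_j-\Phi_i\ge\delta$. Thus $\kappa=1$ and $\rho=2$.
- **One-versus-all.** Here $\Phi_y(u)=\sum_k(1+u_k)_++\chi(u_y)$, where $\chi(x)=(1-x)_+-(1+x)_+$ has slope at most $-1$. So $\kappa=1$. Each $\Phi_y$ is $1$-Lipschitz in each coordinate, so $\rho=2$.
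- **Weston–Watkins.** Here $\Phi_y(u)=\sum_{k\ne y}(1+u_k-u_y)_+$. Comparing terms gives $\Phi_j-\Phi_i\ge(1+\delta)-(1-\delta)_+\ge\delta$. So $\kappa=1$, and counting terms gives $\rho=N$. ∎

*Proof of Proposition 1.* Appendix A gives a distribution and a sequence of models with constant target regret $\epsilon_0>0$ and vanishing $L_c^\Phi$-regret. Their $L$-regret is at most $2\delta+o(1)$. Hence $\epsilon_0\le C\sqrt{2\delta}$. ∎

## F Limitations

All results concern argmax decoding and regret relative to all measurable predictors. Theorem 2 classifies failure sets within the nontrivial costs $I$. The constant in Theorem 3 is not explicit and may be large for small $\sigma$ or $\lambda$. Our bounds have a square-root rate, whereas specially designed losses can attain linear rates [4, 16]. We report no experiments.
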